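# Dimension-Free Nonlinear Learning using Multiscale Local Coordinate Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how well a smooth function can be learned by linear prediction on local codes. For data on an $m$-dimensional smooth manifold, functions of smoothness $s\in(1,2]$, and convex Lipschitz losses, Yu and Zhang proved the excess risk bound $n^{-s/(2s+m)}$. We construct a multiscale coding from $n$ unlabeled points on which ridge regression attains $n^{-\min(1/2,\,s/m)}$, with an extra logarithm when $m=2s$. No manifold structure is needed, $m$ need not be known, and the constants do not depend on the ambient dimension. For $s<2$, the coding is optimal among all feature maps for every individual data distribution, up to a factor depending only on $s$. We also determine the minimax rate over $m$-dimensional sets for all $m$ and $s$. In the critical case $m=2s$ it is $\sqrt{\log n/n}$, which is smaller than the chaining bound.

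## 1 Introduction

Suppose we observe $n$ labeled examples $(x_i,y_i)$, with inputs in a space of very large or infinite dimension $d$. We wish to predict almost as well as the best smooth function of $x$. This is possible when the inputs have low intrinsic complexity, and unlabeled data can be used to discover it. Local coordinate coding (LCC), due to Yu and Zhang [1], does so by expressing each input through nearby anchor points and fitting a linear function of the resulting code. Their Manifold Coding theorem and generalization bound give excess risk $O(n^{-s/(2s+m)})$ on a smooth $m$-dimensional manifold, for functions with smoothness $s=1+p$.

This paper improves both the hypothesis and the conclusion. We code a point by a chain of anchors, one at each scale, so that each anchor only has to correct the prediction of the previous one. Each anchor receives a weight computed from its distance to earlier unlabeled points. With these weights, a single ridge regression adapts to any bounded distribution in a Hilbert space. Its error is controlled by an average of nearest neighbor distances, and we give matching lower bounds. For example, when $p=1$ and $m=6$, the rate improves from $n^{-1/5}$ on smooth manifolds to the optimal $n^{-1/3}$ on arbitrary sets, uniformly in $d$.

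## 2 Multiscale Local Coordinate Coding

Let $H$ be a real separable Hilbert space. This includes $\mathbb R^d$ with any of the norms allowed in Theorem 2.1 of [1]. The inputs have distribution $\mu$ on a closed set $\mathcal M\subset H$, scaled to have diameter at most $1$. Closed balls are denoted by $\mathbb B(x,r)$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide, from now on, **numerical constants only**.

**Definition 2.1 (Smoothness).** Let $\alpha,\beta>0$, $p\in(0,1]$ and $s=1+p$. Write $T_uf(x)=f(u)+\langle\nabla f(u),x-u\rangle$. The class $\mathcal F$ consists of the differentiable, $\alpha$-Lipschitz functions $f:H\to\mathbb R$ such that $|f|\le\alpha$ on $\mathcal M$ and
$$|f(x)-T_uf(x)|\le\beta\|x-u\|^{s}\qquad\text{for all }x,u\in H.$$

This is the class for which [1] derives its rate, with the bound on $|f|$ absorbed into $\alpha$. We use the local coordinates
$$\xi_{u,r}(x)=\big(1,\ (x-u)/r\big)\in\mathbb R\oplus H.$$
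In these coordinates, moving from one anchor to a nearby one requires only a small correction.

**Lemma 2.1 (Linearization).** *If $f\in\mathcal F$ and $\|u-v\|\le3r$, then $T_uf-T_vf=\langle b,\xi_{u,r}\rangle$ for some $b$ with $\|b\|\le17\beta r^s$. In particular, $\|\nabla f(u)-\nabla f(v)\|\le17\beta\|u-v\|^p$.*

We next specify how anchors are chosen and weighted. Put $r_j=4^{-j}$.

**Definition 2.2 (Anchor Weights).** Given an ordered list $z_1,\dots,z_K\in\mathcal M$, let $\delta_k(x)=\min_{i\le k}\|x-z_i\|$, with $\delta_0=1$. Define
$$\rho_k=\delta_{\lfloor k/64\rfloor}(z_k),\qquad \omega_j(k)=k^{-1/2}\min(1,\rho_k/r_j)^3 .$$

Thus an anchor is heavy at scale $r_j$ if it appears early and is not close, at that scale, to a much earlier anchor.

**Definition 2.3 (Multiscale Coding).** Fix a depth $J\ge0$ and let $\tau=\alpha/\beta$. For $x\in\mathcal M$, let $J(x)$ be the largest $j\le J$ with $\delta_K(x)\le r_j$. Start from $u_{J(x)+1}=x$. For $j=J(x),\dots,1$, let
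$$k_j(x)=\arg\max\{\omega_j(k):\|z_k-u_{j+1}\|\le4.5\,r_j\},\qquad u_j=z_{k_j(x)},$$
breaking ties by the smallest index. Set $u_0=z_1$. The code $\gamma(x)$ has a root block $\sqrt\tau\,\xi_{z_1,1}(x)$ and one block for each pair $(j,k)$ with $1\le j\le J$ and $1\le k\le K$. This block equals
$$\gamma_{j,k}(x)=\sqrt{r_j^s/\omega_j(k)}\ \xi_{z_k,6r_j}(x)\qquad\text{if } j\le J(x)\text{ and }k=k_j(x),$$
and is zero otherwise.

**Theorem 2.1 (Multiscale Coding).** *For any $\mathcal M$ and any anchors, the coding is well defined. For every $f\in\mathcal F$ there is a vector $w_f$ such that, for all $x\in\mathcal M$,*
$$|f(x)-\langle w_f,\gamma(x)\rangle|\lesssim\beta\big(\delta_K(x)^s+r_J^s\big),\tag{1}$$
$$\|\gamma(x)\|^2\lesssim\tau+\sum_{k=1}^Kk^{-1/2}\delta_{k-1}(x)^s,\qquad
\|w_f\|^2\lesssim\beta^2\Big(\tau+\sum_{k=1}^Kk^{-1/2}\rho_k^s\Big).\tag{2}$$

Let $\mathcal N(\epsilon)$ be the least number of $\epsilon$-balls centered in $\mathcal M$ that cover $\mathcal M$. Taking their centers as anchors and $r_J\le\epsilon$ gives error $O(\beta\epsilon^s)$ with $\mathcal N(\epsilon)$ anchors. Theorem 2.1 of [1] uses $(1+m)\mathcal N(\epsilon)$ anchors and has error $O((\alpha c_p(\mathcal M)+\sqrt m\beta)\epsilon^s)$, where $c_p(\mathcal M)$ measures the curvature of the manifold. Our anchors carry vector blocks instead of scalars. We show at the end of this section that scalar anchor weights cannot give this accuracy on general sets.

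To compare different codings, we need a measure that accounts for both approximation and estimation.

**Definition 2.4 (Coding Cost).** Let $\gamma$ be any measurable map from $\mathcal M$ into a separable Hilbert space. Define
$$\mathrm{Cost}_n(\gamma)=\inf\Big[\mathbb E_xQ(x)+W\sqrt{\mathbb E_x\|\gamma(x)\|^2/n}\Big].$$
The infimum is over functions $Q$ and numbers $W$ such that every $f\in\mathcal F$ admits $w_f$ with $\|w_f\|\le W$ and $|f-\langle w_f,\gamma\rangle|\le Q$ on $\mathcal M$.

The optimized excess risk bound in [1, eq. (2)], taken uniformly over $f$, has this form up to a constant factor. The best possible cost is described by the following quantity.

**Definition 2.5 (Nearest Neighbor Complexity).** For independent $x,z_1,z_2,\ldots\sim\mu$, let
$$q_k=\mathbb E\,\delta_k(x)^s,\qquad \Psi_n(\mu)=\frac1{\sqrt n}\sum_{k=1}^n\frac{q_{k-1}}{\sqrt k},\qquad \Lambda_n(\mu)=\frac{\alpha}{\sqrt n}+\beta\,\Psi_n(\mu).$$

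We call the multiscale coding with $K=n$ independent anchors from $\mu$ and $J=\lceil\log_4n\rceil$ the *sampled coding*.

**Theorem 2.2 (Optimal Coding).** *For every $\mu$ and $n$, the sampled coding satisfies $\mathbb E\,\mathrm{Cost}_n(\gamma)\lesssim\Lambda_n(\mu)$. Conversely, if $\alpha\ge\beta$, then every map $\gamma$ satisfies*
$$\mathrm{Cost}_n(\gamma)\gtrsim\max\Big(p(1-p),\frac1{\log 2n}\Big)\Lambda_n(\mu).$$

So for fixed $p<1$, no coding improves on the sampled one by more than a constant factor, even if it is designed with full knowledge of $\mu$. We now relate $\Psi_n$ to intrinsic dimensionality.

**Definition 2.6 (Intrinsic Dimensionality).** For real $m>0$, we call $\mathcal M$ *$m$-dimensional* if $\mathcal N(\epsilon)\le\epsilon^{-m}$ for all $\epsilon\in(0,1]$.

After rescaling, this covers every set with $\mathcal N(\epsilon)\le c(\mathcal M)\epsilon^{-m}$. Examples are the compact manifolds of [1], sets with corners or self-intersections, and fractals.

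**Proposition 2.1.** *For every $\mu$ on $\mathcal M$,*
$$\Psi_n(\mu)\lesssim\int_0^1r^p\sqrt{\min\big(1,\mathcal N(r/2)/n\big)}\,dr.$$
*If $\mathcal M$ is $m$-dimensional, then $\Psi_n(\mu)\lesssim(1+|m-2s|^{-1})\,n^{-\min(1/2,\,s/m)}$ for $m\ne2s$, and $\Psi_n(\mu)\lesssim n^{-1/2}\log 2n$ for $m=2s$.*

A useful example is
$$\mathcal M_\star=\{0\}\cup\{v_k:k\ge2\},\qquad v_k=\tfrac12k^{-1/m}e_k,$$
with $e_k$ orthonormal. It is $m$-dimensional, because the origin and the $v_k$ with $2\le k<(2\epsilon)^{-m}$ form an $\epsilon$-cover. Let $\mu$ be uniform on $\{v_k:2K<k\le4K\}$. The average squared distance from the corresponding $e_k$ to the span of any $K$ anchors is at least $1/2$. Hence the localization measure of [1] is at least $\frac\alpha4(4K)^{-1/m}$ for every scalar coding with $K$ anchors, whereas (1) gives $O(\beta K^{-s/m})$.

## 3 Learning Theory

Let the loss $\phi(t,y)$ be convex and $B$-Lipschitz in $t$, with $\mathbb E|\phi(0,y)|<\infty$. Write $L(f)=\mathbb E\,\phi(f(x),y)$ and $L^*=\inf_{f\in\mathcal F}L(f)$. Nothing else is assumed about the labels. As in [1], we use ridge regression:
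$$\hat w=\arg\min_w\Big[\frac1n\sum_{i=1}^n\phi(\langle w,\gamma(x_i)\rangle,y_i)+\lambda\|w\|^2\Big].\tag{3}$$

**Theorem 3.1 (Generalization Bound).** *Let $\gamma$ be the sampled coding, independent of the labeled data, and let $\lambda=B/(\beta\sqrt n)$. Then for every $\mu$,*
$$\mathbb E\,L(\langle\hat w,\gamma\rangle)-L^*\lesssim B\Big[\frac\alpha{\sqrt n}+\beta\,\Psi_n(\mu)\Big].$$

By Proposition 2.1, the exponent on an $m$-dimensional set is $\min(1/2,s/m)$. This exceeds $s/(2s+m)$ for every $m$ and $p$. Neither the coding nor $\lambda$ uses $m$.

We next ask whether any method can do better. Take $\alpha=\beta=B=1$ and define
$$\mathcal R_n(\mu)=\sup_\phi\ \inf_{\hat f}\ \sup_{P}\ \big[\mathbb E\,L(\hat f)-L^*\big].$$
Here $P$ ranges over joint distributions with input marginal $\mu$. The learner $\hat f$ receives $n$ labeled examples, knows $\mu$, $\mathcal M$ and $\phi$, and may output any function. This models semi-supervised learning with unlimited unlabeled data.

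**Theorem 3.2 (Minimax Rates).** *(i) For every $\mathcal M$,*
$$\sup_{\mu\text{ on }\mathcal M}\mathcal R_n(\mu)\ \gtrsim\ \sup_{0<r\le1}r^s\sqrt{\min\big(1,\mathcal N(r/2)/n\big)}\ \gtrsim\ \frac{1}{\log2n}\sup_{\mu\text{ on }\mathcal M}\Psi_n(\mu).$$

*(ii) The supremum of $\mathcal R_n(\mu)$ over all $H$, all $m$-dimensional $\mathcal M\subset H$ and all $\mu$ on $\mathcal M$ is of order*
$$\begin{cases}n^{-1/2},&m<2s,\\ \sqrt{\log(2n)/n},&m=2s,\\ n^{-s/m},&m>2s.\end{cases}$$
*All constants are numerical, except for a factor $1+|m-2s|^{-1}$ in the upper bound when $m\neq2s$.*

By (i), the estimator (3) is minimax within a logarithm on every set. It is minimax within a constant on every fixed set whose covering numbers have order $\epsilon^{-m}$ with $m\ne2s$.

The upper bound for $m=2s$ needs a different learner, which uses $\mu$ and $\mathcal M$ and is not computationally efficient. It cannot be obtained from uniform convergence over $\mathcal F$. Indeed, for $p=1/2$ and the uniform distribution on a three-dimensional cube, the proof of Theorem 2.2 shows that the Rademacher complexity of $\mathcal F$ has order $n^{-1/2}\log n$. The new learner assigns each input to a single scale, namely the size of its current prediction error. The $\log n$ scales then occupy disjoint sets, and together they cost only $\sqrt{\log n}$.

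## 4 Practical Computation of the Coding

The weights, and the parent of each anchor at each scale, can be computed with $O(n^2)$ distance evaluations and $O(n^2\log 2n)$ further operations. Coding a new point takes $O(n)$ distance evaluations and returns at most $J+1$ anchors. The blocks need not be stored, since
$$\langle\gamma(x),\gamma(x')\rangle=\tau\big(1+\langle x-z_1,x'-z_1\rangle\big)+\sum_{(j,k)}\frac{r_j^s}{\omega_j(k)}\Big(1+\frac{\langle x-z_k,x'-z_k\rangle}{36r_j^2}\Big),$$
where the sum is over the pairs shared by the two chains. Thus (3) is a convex problem in $n$ variables. Only differences of points appear, so the coding is shift invariant.

## 5 Relationship to Other Methods

The closest methods are LCC [1] and its descendants. Local tangents [2] and two-layer codes [3] improve the approximation step. The block $(1,x-u)$ is that of super-vector coding [4], which uses it at a single scale. Our additions are the weighted chain and the distribution-wise upper and lower bounds.

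A second line of work is chaining. Sums of local corrections over a tree are used for online regression in [5, 6]. The exponent $\min(1/2,s/d)$ is classical for uniform convergence over Hölder classes on $\mathbb R^d$; see [7], which has a full logarithm in the critical case. Versions with intrinsic dimension appear in [8, 9]. We therefore do not claim the exponent as new for a fixed ambient space. To our knowledge, three things are new: its validity with dimension-free constants on arbitrary sets, the characterization for every $\mu$ in Theorem 2.2, and the exact critical rate in Theorem 3.2.

A third line studies least squares regression on low-dimensional data [10, 11, 12], in some cases with constants polynomial in $d$ [13]. There the regression function is assumed smooth and the loss is strongly convex. Those rates concern a different problem and are not comparable with ours.

| method | data | excess risk for $m>2s$ | excess risk for $m=2s$ | free of $d$ |
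|---|---|---|---|---|
| LCC [1] | smooth manifold | $n^{-s/(2s+m)}$ | $n^{-1/4}$ | yes |
| classical entropy bounds | set in $\mathbb R^d$ | $n^{-s/m}$ | $n^{-1/2}\log n$ | no |
| Theorem 3.1 | set in $H$ | $n^{-s/m}$ | $n^{-1/2}\log n$ | yes |
| Theorem 3.2 (optimal) | set in $H$ | $n^{-s/m}$ | $n^{-1/2}\sqrt{\log n}$ | yes |

*Table 1: Comparison of guarantees for convex Lipschitz losses.*

Several proof devices are borrowed. Choosing the heaviest nearby anchor resembles the greedy partitions of generic chaining [14]. The analysis of (3) is the stability argument of [15]. The lower bounds use standard bump functions and Assouad's method [16]. Lemma 7.3 uses the link between small ball probabilities and entropy from [17]. In Lemma 7.4, fitting within each cell of a net and then selecting on fresh data follows the pattern of [18].

## 6 Conclusion

Linear learning on a multiscale local code adapts to arbitrary bounded data in a Hilbert space, and it improves the rate of LCC for every dimension and smoothness. The minimax rate over $m$-dimensional sets is determined in all cases.

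Some questions remain. At $p=1$, the two bounds in Theorem 2.2 differ by a logarithm. For smooth manifolds with $m=2s$, we only locate the minimax rate between $n^{-1/2}$ and $\sqrt{\log n/n}$. We do not know an efficient learner attaining the critical rate. Finally, our minimax lower bounds use the absolute loss, and other particular losses may allow faster rates.

## 7 Proofs

### 7.1 Proof of Lemma 2.1

Write the affine function $T_uf-T_vf$ as $b_0+\langle b_1,(x-u)/r\rangle$. Its maximal absolute value on $\mathbb B(u,r)$ is $|b_0|+\|b_1\|$. Comparing both Taylor polynomials with $f$ bounds this by $\beta r^s+\beta(4r)^s\le17\beta r^s$. For the last claim, note that $b_1=r(\nabla f(u)-\nabla f(v))$ and take $r=\|u-v\|$.

### 7.2 Proof of Theorem 2.1

*Heavy anchors exist.* We claim that for all $j\ge1$ and $k$, there is $k'$ with
$$\|z_{k'}-z_k\|\le2r_j,\qquad\omega_j(k')\ge k^{-1/2}.\tag{4}$$
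Start at $l_0=k$. If $\rho_{l_i}<2^{-i}r_j$, then $l_i\ge64$, and we move to an index $l_{i+1}\le l_i/64$ with $\|z_{l_{i+1}}-z_{l_i}\|=\rho_{l_i}$. The indices decrease, so the walk stops at some $i$ with $\rho_{l_i}\ge2^{-i}r_j$. Its total length is at most $2r_j$, and
$$\omega_j(l_i)\ge(64^i/k)^{1/2}\,2^{-3i}=k^{-1/2}.$$

*The chain.* Downward induction gives $\|x-u_j\|\le6r_{j+1}+4.5r_j=6r_j$, and this bound also holds for $j=0$. Consequently $\mathbb B(u_{j+1},4.5r_j)\supset\mathbb B(x,3r_j)$. For $1\le j\le J(x)$, let $k_j^*$ be the first index of an anchor in $\mathbb B(x,r_j)$. Applying (4) to it gives
$$\omega_j(k_j(x))\ge(k_j^*)^{-1/2}>0,$$
so the code is well defined.

*The norm of the code.* We have $\sqrt{k_j^*}\le\sum_{k\le k_j^*}k^{-1/2}$, and $k\le k_j^*$ implies $\delta_{k-1}(x)>r_j$. Therefore
$$\|\gamma(x)\|^2\le2\tau+2\sum_{j=1}^{J(x)}r_j^s\sqrt{k_j^*}\le2\tau+2\sum_{k=1}^Kk^{-1/2}\sum_{j:\,r_j<\delta_{k-1}(x)}r_j^s .$$
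The inner sum is at most $\frac43\delta_{k-1}(x)^s$. This proves the first bound in (2).

*The coefficients.* The parent $u_{j-1}$ depends on $x$ only through $(j,k_j(x))$, and $\|u_j-u_{j-1}\|\le18r_j$. By Lemma 2.1 with $r=6r_j$, there are vectors $b_{j,k}$, independent of $x$, such that
$$T_{u_j}f-T_{u_{j-1}}f=\langle b_{j,k_j(x)},\xi_{u_j,6r_j}\rangle,\qquad\|b_{j,k}\|\lesssim\beta r_j^s.$$
Set $b_{j,k}=0$ for unused pairs. Let $w_f$ have root block $\tau^{-1/2}(f(z_1),\nabla f(z_1))$ and other blocks $(\omega_j(k)/r_j^s)^{1/2}b_{j,k}$.

The inner product $\langle w_f,\gamma(x)\rangle$ telescopes to $T_{u_{J(x)}}f(x)$, whose error is at most $\beta(6r_{J(x)})^s$. Either $J(x)=J$ or $r_{J(x)}<4\delta_K(x)$, which proves (1). Finally,
$$\|w_f\|^2\lesssim\beta^2\tau+\beta^2\sum_kk^{-1/2}\sum_jr_j^s\min(1,\rho_k/r_j)^3 .$$
Splitting the inner sum at $r_j=\rho_k$ and using $1<s\le2$ bounds it by $\frac83\rho_k^s$.

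### 7.3 Proof of Proposition 2.1

We use two elementary bounds, valid for $a\in[0,1]$ and $N\in[1,\infty]$:
$$ka(1-a)^{k-1}\le1,\qquad\sum_{k\le n}k^{-1/2}\min(1,N/k)\lesssim\sqrt{\min(N,n)}.\tag{5}$$
If $\mathcal N(r/2)$ is finite, partition $\mathcal M$ into that many sets of diameter at most $r$, with masses $a_i$. Then
$$\Pr(\delta_{k-1}(x)>r)\le\sum_ia_i(1-a_i)^{k-1}\le\mathcal N(r/2)/k.$$
Insert this into $q_{k-1}=\int_0^1sr^p\Pr(\delta_{k-1}(x)>r)\,dr$ and apply (5). This gives the integral bound.

For an $m$-dimensional set, the integrand is at most $r^p\min(1,r_*/r)^{m/2}$, where $r_*=2n^{-1/m}$. The integral is then at most

- $r_*^{m/2}/(s-m/2)$ if $m<2s$;
- $r_*^s(1+\log_+(1/r_*))$ if $m=2s$;
- $r_*^s(1+1/(m/2-s))$ if $m>2s$.

### 7.4 Proof of Theorem 2.2

*Upper bound.* Since $q_k$ is nonincreasing and $q_0=1$, we have $\Psi_n\ge\max(q_n,n^{-1/2})$. Also $\mathbb E\rho_k^s=q_{\lfloor k/64\rfloor}$, and the sum of $k^{-1/2}$ over the $k$ with $\lfloor k/64\rfloor=i$ is at most $16(i+1)^{-1/2}$. Theorem 2.1 therefore provides admissible $Q$ and $W$ which, on average over the anchors, satisfy
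$$\mathbb E\,Q(x)\lesssim\beta\Psi_n,\qquad\mathbb E\big[W^2/\beta+\beta\|\gamma(x)\|^2\big]\lesssim\sqrt n\,\Lambda_n.\tag{6}$$
The upper bound follows from the arithmetic–geometric mean inequality.

*Lower bound.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\chi(x)=\chi_0(\|x\|^2)$. Its gradient and Hessian are bounded in norm by numerical constants.

**Lemma 7.1.** *There is a numerical $c_0>0$ with the following property. If $\alpha\ge\beta$, the finitely many balls $\mathbb B(v_i,2\varrho_i)$ are disjoint, and $\varrho_i\le1$, then for all signs $\sigma_i$,*
$$c_0\beta\sum_i\sigma_i\varrho_i^s\,\chi\big((x-v_i)/\varrho_i\big)\in\mathcal F.$$

Indeed, the gradient of $\varrho^s\chi((x-v)/\varrho)$ has norm $O(\varrho^p)$ and Lipschitz constant $O(\varrho^{p-1})$. It is therefore $p$-Hölder with constant $O(1)$. Any two points meet at most two of the supports, so the gradient of the sum has norm and Hölder constant $O(c_0\beta)$. Integrating along segments proves the lemma.

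Now let $x_1,\dots,x_n\sim\mu$ and uniform signs $\zeta_1,\dots,\zeta_n$ be independent. For any $\gamma$ and any admissible $Q,W$,
$$\mathrm{Rad}_n:=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\zeta_if(x_i)\le\mathbb EQ+W\,\mathbb E\Big\|\frac1n\sum_i\zeta_i\gamma(x_i)\Big\|.$$
Hence $\mathrm{Rad}_n\le\mathrm{Cost}_n(\gamma)$. Khintchine's inequality states that $\mathbb E|\sum\zeta_ia_i|\gtrsim(\sum a_i^2)^{1/2}$. Applied to the constant functions $\pm\alpha$, it gives $\mathrm{Rad}_n\gtrsim\alpha/\sqrt n$. It remains to obtain the term $\beta\Psi_n$.

Let $n_j(i)=|\{l:\|x_l-x_i\|\le r_j\}|$, and set
$$a_j(i)=r_j^s\,n_j(i)^{-1/2},\qquad S=\frac1n\sum_{i}\sum_{j\ge0}a_j(i).$$
Then $n^{-1/2}\le S<\infty$. Put $\mu_j(x)=\mu(\mathbb B(x,r_j))$. We have $q_{k-1}\le16\sum_{j\ge1}r_j^s\,\mathbb E(1-\mu_j(x))^{k-1}$. By (5), and then by Jensen's inequality with $\mathbb E[n_j(i)\mid x_i]\le1+n\mu_j(x_i)$,
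$$\Psi_n\lesssim\sum_jr_j^s\,\mathbb E(1+n\mu_j(x))^{-1/2}\le\mathbb ES.\tag{7}$$

Condition on the sample. Call $(i,j)$ *good* if $a_{j+2}(i)\le2a_j(i)$. In that case $n_j(i)\lesssim n_{j+2}(i)$. The other pairs satisfy $a_j(i)<a_{j+2}(i)/2$, so they contribute at most $S/2$ to $S$. Pairs with $j>J=\lceil\log_4n\rceil$ contribute at most $1/(3n)\le S/3$. Thus the good pairs with $j\le J$ contribute at least $S/6$.

For each $j\le J$, choose a maximal set $I_j$ of good indices whose points are more than $r_{j+1}$ apart. Every good $i$ has $x_i\in\mathbb B(x_l,r_{j+1})$ for some $l\in I_j$, and then $n_j(i)\ge n_{j+1}(l)$. Hence
$$\sum_{i:\,(i,j)\text{ good}}n_j(i)^{-1/2}\le\sum_{l\in I_j}\sqrt{n_{j+1}(l)}\lesssim\sum_{l\in I_j}\sqrt{n_{j+2}(l)}.$$

Let $g_j\in\mathcal F$ be the function of Lemma 7.1 with centers $x_l$, $l\in I_j$, and radius $r_{j+2}$. Choose the sign of each bump to agree with its correlation with $(\zeta_i)$. By Khintchine's inequality,
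$$\mathbb E_\zeta\,\frac1n\sum_i\zeta_i\sum_{j\le J}g_j(x_i)\gtrsim\frac\beta n\sum_{j\le J}r_j^s\sum_{l\in I_j}\sqrt{n_{j+2}(l)}\gtrsim\beta S.\tag{8}$$

By convexity, $(J+1)^{-1}\sum_jg_j\in\mathcal F$. If $p<1$, then also $c\,p(1-p)\sum_jg_j\in\mathcal F$ for a small numerical $c$. Indeed, the sum has values $O(\beta)$ and gradient $O(\beta/p)$. Between points at distance $t$, its gradient changes by at most
$$O(\beta)\sum_j\min(r_j^p,\ t\,r_j^{p-1})\lesssim\frac{\beta t^p}{p(1-p)}.$$
Combining these two facts with (7) and (8) proves the lower bound.

### 7.5 Proof of Theorem 3.1

Condition on the anchors. Let $\hat w'$ solve (3) after $(x_1,y_1)$ is replaced by an independent copy $(x',y')$. Adding the strong convexity inequalities for the two objectives gives
$$2\lambda\|\hat w-\hat w'\|^2\le\frac Bn\big(\|\gamma(x_1)\|+\|\gamma(x')\|\big)\|\hat w-\hat w'\|.$$
By symmetry, the expected difference between the true and empirical risks of $\hat w$ equals
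$$\mathbb E\big[\phi(\langle\hat w',\gamma(x_1)\rangle,y_1)-\phi(\langle\hat w,\gamma(x_1)\rangle,y_1)\big]\le\frac{B^2}{\lambda n}\mathbb E_x\|\gamma(x)\|^2.$$
Comparing $\hat w$ with $w_f$ in (3), we obtain for each $f\in\mathcal F$
$$\mathbb EL(\langle\hat w,\gamma\rangle)\le L(f)+B\,\mathbb E_xQ(x)+\lambda W^2+\frac{B^2}{\lambda n}\mathbb E_x\|\gamma(x)\|^2 .$$
Now average over the anchors, substitute $\lambda$, and use (6).

### 7.6 Proof of Theorem 3.2: lower bounds

**Lemma 7.2.** *For balls as in Lemma 7.1, let $a_i=\mu(\mathbb B(v_i,\varrho_i))$. Then*
$$\mathcal R_n(\mu)\gtrsim\sum_i\varrho_i^s\min\big(a_i,\sqrt{a_i/n}\big).$$

*Proof.* Use $\phi(t,y)=|t-y|$. Let $h_i=c_0\varrho_i^s$ and $\theta_i=\frac14\min(1,(na_i)^{-1/2})$. Given signs $\sigma$, generate the labels as follows.

- On $\mathbb B(v_i,\varrho_i)$, let $y=\pm h_i$ with mean $\sigma_i\theta_ih_i$.
- On the rest of $\mathbb B(v_i,2\varrho_i)$, let $y=\pm h_i$ with mean zero.
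- Elsewhere, let $y=0$.

The function of Lemma 7.1 minimizes the conditional risk at every point. On $\mathbb B(v_i,\varrho_i)$, clipping a prediction to $[-h_i,h_i]$ cannot increase its loss, and a clipped prediction $t$ has conditional excess risk $\theta_i(h_i-\sigma_it)$.

The two sample distributions obtained by flipping $\sigma_i$ have Kullback–Leibler divergence
$$na_i\theta_i\log\frac{1+\theta_i}{1-\theta_i}\le4na_i\theta_i^2\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\sigma$, it follows that $\mathbb E[\sigma_it]\le h_i/2$. The average excess risk is therefore at least $\frac12\sum_ia_i\theta_ih_i$. ∎

For (i), fix $r$ and let $N=\min(\mathcal N(r/2),n)$. A maximal separated set is a cover, so $\mathcal M$ contains $N$ points more than $r/2$ apart. Apply Lemma 7.2 to the uniform distribution on them, with $\varrho_i=r/8$. This gives the first inequality.

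Let $U\ge n^{-1/2}$ denote the supremum over $r$ in (i). Splitting the integral in Proposition 2.1 at $r=1/n$ bounds it by $1/n+U\log n$. This gives the second inequality.

For (ii), the lower bound $n^{-1/2}$ follows from (i). If $m\ge2s$, use the points $v_2,\dots,v_{n+1}$ of $\mathcal M_\star$ with $\varrho_k=\|v_k\|/4$. Their doubled balls are disjoint by orthogonality. Let $Z=\sum_k\varrho_k^{2s}$, and give $v_k$ mass $a_k=\frac12(1/n+\varrho_k^{2s}/Z)$. Then
$$\min\big(a_k,\sqrt{a_k/n}\big)\ge\sqrt{a_k/(2n)}\ge\frac{\varrho_k^s}{2\sqrt{Zn}}.$$
Lemma 7.2 gives
$$\mathcal R_n(\mu)\gtrsim\Big(\frac1n\sum_{k=2}^{n+1}k^{-2s/m}\Big)^{1/2},$$
which is at least of the claimed order.

### 7.7 Proof of Theorem 3.2: upper bounds

For $m\ne2s$, apply Theorem 3.1 and Proposition 2.1. From now on $m=2s$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathcal M$.

Put $h_l=2^{-l}$ and $\epsilon_l=h_l^{1/s}$, so that $\sqrt2\le\epsilon_{l-1}/\epsilon_l\le2$. Let $V_l\subset\mathcal M$ be an $\epsilon_l$-cover with $|V_l|\le4^l$. We regard different levels as disjoint sets of nodes. The parent $v'$ of $v\in V_l$ is a nearest point of $V_{l-1}$, so $\|v-v'\|\le2\epsilon_l$. Every node lies within $4\epsilon_i$ of its ancestor at level $i$.

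Define $b_v(f)=\nabla f(v)-\nabla f(v')$, with $b_v(f)=\nabla f(v)$ at the root. Lemma 2.1 gives $\|b_v(f)\|\lesssim\epsilon_l^p$ for $v\in V_l$.

We first need an entropy bound that is free of the ambient dimension.

**Lemma 7.3.** *For each $j\ge0$, there is an $h_j$-net $\mathcal F_j\subset\mathcal F$ for $\|\cdot\|_\infty$ with $\log|\mathcal F_j|\lesssim4^j$.*

*Proof.* After shifting $j$ by a constant, it suffices to split $\mathcal F$ into $e^{O(4^j)}$ classes of diameter $O(h_j)$. Since $\epsilon_{2j}\le h_j$ and the functions are $1$-Lipschitz, we only need to control their values on $V_{2j}$.

For $v\in V_l$ with $1\le l\le2j$, let $\bar v$ be its ancestor at level $\min(l,j)$, and put $\Delta_v=\langle\nabla f(\bar v),v-v'\rangle$. By smoothness and Lemma 2.1,
$$|f(v)-f(v')-\Delta_v|\lesssim\epsilon_{\min(l,j)}^p\,\epsilon_l.\tag{9}$$
Each $\Delta_v$ is a linear function of $b=(b_u(f))_{u\in V_0\cup\dots\cup V_j}$. Projecting the $b_u$ onto the finite-dimensional span of the edges $v-v'$ leaves every $\Delta_v$ unchanged, and we do so.

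Let $\nu$ be the Gaussian measure under which the $b_u$ are independent and centered, with covariance $(\epsilon_j^{2p+1}/\epsilon_i)I$ for $u\in V_i$. Write $\Sigma$ for its covariance. Summing geometric series, and using $4^i=\epsilon_i^{-2-2p}$, we get
$$\mathrm{Var}_\nu(\Delta_v)\lesssim\epsilon_j^{2p}\epsilon_l^2,\qquad b(f)^\top\Sigma^{-1}b(f)\lesssim\sum_{i\le j}4^i(\epsilon_i/\epsilon_j)^{2p+1}\lesssim4^j .$$

Let $t_l=\epsilon_j^p\epsilon_l\max(1,\epsilon_j/\epsilon_l)^{1/2}$. Let $\mathcal K$ be the set of $b$ with $|\Delta_v|\le t_l$ for all $v\in V_l$ and $1\le l\le2j$. Šidák's inequality [19] states that centered jointly Gaussian variables satisfy $\Pr(|G_i|\le a_i\ \forall i)\ge\prod_i\Pr(|G_i|\le a_i)$. Hence, for a numerical $c>0$,
$$-\log\nu(\mathcal K)\lesssim\sum_l4^l\exp\big(-c\max(1,\epsilon_j/\epsilon_l)\big)\lesssim4^j .$$

Since $\mathcal K$ is symmetric, the Gaussian density formula and Jensen's inequality give $\nu(b+\mathcal K)\ge e^{-b^\top\Sigma^{-1}b/2}\nu(\mathcal K)$. A maximal family of disjoint translates $b(f^\circ)+\mathcal K$, with $f^\circ\in\mathcal F$, therefore has $e^{O(4^j)}$ members. Assign each $f$ to a member with $b(f)-b(f^\circ)\in2\mathcal K$.

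By (9), the function $g=f-f^\circ$ satisfies
$$|g(v)-g(v')|\lesssim\begin{cases}h_l,&l\le j,\\ h_j(\epsilon_l/\epsilon_j)^{1/2},&l>j.\end{cases}$$
Subdivide each class according to the integers $\lfloor g(v)/h_l\rfloor$ for $v\in V_l$, $l\le j$. There are $O(1)$ choices at the root, and $O(1)$ choices at every other node given its parent. So there are $e^{O(4^j)}$ subclasses. Two functions in one subclass differ by at most $h_j$ on $V_j$. Summing the increments for $l>j$ shows that they differ by $O(h_j)$ on $V_{2j}$. ∎

The next lemma shows that fresh data can remove a fixed fraction of the excess risk of any predictor.

**Lemma 7.4.** *There is a numerical $\eta\in(0,1)$ with the following property. Given a measurable $t:\mathcal M\to[-1,1]$ and $2k$ fresh labeled examples, one can construct $t':\mathcal M\to[-1,1]$ such that*
$$\mathbb EL(t')-L^*\le(1-\eta)(L(t)-L^*)+O\big(\sqrt{\log(2k)/k}\big).$$

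*Proof.* Let $J=\lfloor\log_4k\rfloor$, so that $h_J\le2/\sqrt k$. Call the elements of $\mathcal F_J$ *candidates*. For each candidate $f$ and each $j\le J$, fix $f_j\in\mathcal F_j$ with $\|f-f_j\|_\infty\le h_j$. We call $(f_0,\dots,f_j)$ the *$j$-prefix* of $f$. There are $e^{O(4^j)}$ such prefixes.

*Step 1: one scale for each input.* Let $\kappa\ge2$ be a numerical constant, fixed in Step 2. For a candidate $f$, let $E_j$ be the set of $x$ for which $j$ is the first index with $|f_j(x)-t(x)|\ge\kappa h_j$. The sets $E_0,\dots,E_J$ are disjoint. Outside their union, $|f-t|\le(\kappa+1)h_J$. On $E_j$, with $\zeta=\mathrm{sign}(f_j-t)$,
$$\kappa h_j\le\zeta(f_j-t)\le(2\kappa+3)h_j,\qquad\zeta(f-t)\ge h_j.\tag{10}$$

Define
$$g_j(x,y)=\mathbf 1_{E_j}(x)\,\frac{\phi(t(x),y)-\phi(t(x)+\zeta h_j,y)}{\zeta h_j},\qquad\ell_j(\psi)=\mathbb E[g_j(x,y)\psi(x)].$$
These objects depend on $f$ only through its $j$-prefix, and $|g_j|\le\mathbf 1_{E_j}$. For $x\in E_j$ and $\zeta a\ge0$, convexity gives
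$$\phi(t(x),y)-\phi(t(x)+a,y)\ \begin{cases}\ge g_ja&\text{if }|a|\le h_j,\\ \le g_ja&\text{if }|a|\ge h_j.\end{cases}\tag{11}$$

*Step 2: the finer scales.* Fix a $j$-prefix and let $\sigma^2=2\mu(E_j)/k$. From the first $k$ examples we construct a function $D_j$ such that, for every candidate $f$ with this prefix,
$$\|D_j\|_\infty\le\kappa h_j,\qquad\mathbb E\,\ell_j(D_j)\ge\ell_j(f-f_j)-O(\sigma).\tag{12}$$
The only property of $g_j$ that we use is $|g_j|\le\mathbf 1_{E_j}$, so the choice of $\kappa$ is not circular.

Let $v_J(x)$ be a nearest point of $V_J$ to $x$, and let $v_l(x)$ be its ancestor at level $l$. Then $\|x-v_l(x)\|\le4\epsilon_l$. For $v\in V_l$, put
$$A_v=\{x:v_l(x)=v\},\qquad\xi_v=\mathbf 1_{A_v}\,\xi_{v,4\epsilon_l},\qquad\sigma_v^2=2\mu(E_j\cap A_v)/k.$$
We have $\|\xi_v\|^2\le2$, and $\sum_{v\in V_l}\sigma_v\le2^l\sigma$ by Cauchy–Schwarz.

Let $\psi=f-f_j\in2\mathcal F$ and $P\psi(x)=T_{v_j(x)}\psi(x)$. By Lemma 2.1, there is a numerical $c_1$ such that, on $\mathcal M$,
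$$\psi=P\psi+\sum_{l=j+1}^J\sum_{v\in V_l}\langle w_v,\xi_v\rangle+O(h_J),\qquad\|w_v\|\le c_1h_l.\tag{13}$$
The remainder changes $\ell_j$ by $O(h_J\mu(E_j))=O(\sigma)$. We treat the other two terms in turn.

For the first term, $\|\psi\|_\infty\le h_j$ implies $\|P\psi\|_\infty\lesssim h_j$. Moreover,
$$P\psi(x)=\psi(v_j(x))+\sum_{i\le j}\langle b_{v_i(x)}(\psi),\,x-v_j(x)\rangle.$$
Let $\hat\ell_j$ be the empirical version of $\ell_j$. For $v\in V_j$, the empirical mean of $g_j\mathbf 1_{A_v}$ has root mean square error at most $\sigma_v$. For $v\in V_i$ with $i\le j$, that of $g_j\mathbf 1_{A_v}(x-v_j(x))$ has root mean square error at most $4\epsilon_j\sigma_v$. Taking the supremum over candidates with the given prefix, and using $2^i=\epsilon_i^{-s}$,
$$\mathbb E\sup_\psi|(\hat\ell_j-\ell_j)(P\psi)|\lesssim h_j2^j\sigma+\sum_{i\le j}\epsilon_i^p\epsilon_j2^i\sigma=\sigma+\sigma\sum_{i\le j}\frac{\epsilon_j}{\epsilon_i}\lesssim\sigma.$$
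So a maximizer $\hat P$ of $\hat\ell_j$ among these functions $P\psi$ satisfies $\mathbb E\,\ell_j(\hat P)\ge\ell_j(P\psi)-O(\sigma)$ for each of them.

For the second term, we use coefficients larger than those in (13). Let $G_v=\mathbb E[g_j\xi_v]$, and let $\hat G_v$ be its empirical version, so that $\mathbb E\|\hat G_v-G_v\|^2\le\sigma_v^2$. For $v\in V_l$, define
$$\theta_l=2^{(l-j)/4},\qquad d_v=\theta_l\,\Pi(\hat G_v/\sigma_v),$$
where $\Pi$ is the projection onto the centered ball of radius $4\theta_l$. Set $d_v=0$ if $\sigma_v=0$. We claim that
$$\mathbb E\langle d_v,G_v\rangle\ge\|G_v\|-\sigma_v/\theta_l.\tag{14}$$
This is trivial if $\sigma_v=0$. Otherwise scale to $\sigma_v=1$, and write $a=\|G_v\|$, $Z=\hat G_v-G_v$ and $\theta=\theta_l\ge1$.

- If $a\le2\theta$, then $\|\Pi\hat G_v-\hat G_v\|\le(\|Z\|-2\theta)_+\le\|Z\|^2/(8\theta)$. The left side of (14) is thus at least $\theta a^2-a/8\ge a-1/\theta$.
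- If $a>2\theta$, then, since $\Pi$ is $1$-Lipschitz, the left side is at least $\theta a(\min(a,4\theta)-1)\ge a$.

Now define
$$D_j=\hat P+c_1\sum_{l=j+1}^Jh_l\sum_{v\in V_l}\langle d_v,\xi_v\rangle .$$
Since $\|d_v\|\le4\theta_l^2$, we have $\|D_j\|_\infty\lesssim h_j+\sum_{l>j}h_l\theta_l^2\lesssim h_j$. This fixes $\kappa$. By (14), the expected shortfall of $\ell_j$ relative to the double sum in (13) is at most
$$c_1\sum_{l>j}h_l\,2^l\sigma/\theta_l\lesssim\sigma.$$
This proves (12).

*Step 3: choosing a candidate.* For each candidate $f$, let
$$U_j=f_j-t+D_j,\qquad\eta=\frac1{3\kappa+3},\qquad t_f=t+\eta\sum_j\mathbf 1_{E_j}U_j,\qquad\Gamma(f)=\sum_j\ell_j(U_j).$$
By (10) and (12), $0\le\zeta\eta U_j\le h_j$ on $E_j$. So $t_f$ lies between $t$ and $f_j$ there, and it takes values in $[-1,1]$. The first case of (11) gives
$$L(t)-L(t_f)\ge\eta\,\Gamma(f).\tag{15}$$

Put $\Delta=\sqrt{(J+1)/k}$. Because the sets $E_j$ are disjoint, every candidate satisfies $\sum_j\sqrt{\mu(E_j)/k}\le\Delta$. Let $f^*$ be a candidate of smallest risk, so that $L(f^*)\le L^*+h_J$. By (12) and the second case of (11),
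$$\mathbb E\,\Gamma(f^*)\ge\sum_j\ell_j(f^*-t)-O(\Delta)\ge L(t)-L^*-O(\Delta).\tag{16}$$

Condition on the first $k$ examples, and let $\hat\Gamma$ be the empirical version of $\Gamma$ on the other $k$. The variable $g_jU_j$ is bounded in absolute value by $O(h_j)\mathbf 1_{E_j}$, and it depends only on the $j$-prefix. Apply Bernstein's inequality and a union bound over all $j$ and all $j$-prefixes. For each $u\ge1$, with probability at least $1-e^{-u}$, all candidates satisfy
$$|\hat\Gamma(f)-\Gamma(f)|\lesssim\sum_{j\le J}h_j\Big(\sqrt{\frac{\mu(E_j)4^ju}k}+\frac{4^ju}k\Big)\lesssim u\Delta .$$
Thus $\mathbb E\max_f|\hat\Gamma(f)-\Gamma(f)|\lesssim\Delta$. Let $\hat f$ maximize $\hat\Gamma$, and set $t'=t_{\hat f}$. Then $\mathbb E\,\Gamma(\hat f)\ge\mathbb E\,\Gamma(f^*)-O(\Delta)$, and the lemma follows from (15) and (16). ∎

To finish, let $k_i=\lfloor\eta n(1-\eta)^i/2\rfloor$, and let $T$ be the first index $i\ge0$ with $k_i=0$. Then $\sum_i2k_i\le n$ and $(1-\eta)^T\lesssim1/n$. For $i<T$ we have $k_i\gtrsim n(1-\eta)^i$.

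Start from $t=0$, whose excess risk is at most $1$. Apply Lemma 7.4 on disjoint batches with $k=k_{T-1},\dots,k_0$, in this order. The final expected excess risk is at most
$$(1-\eta)^T+O\Big(\sum_{i<T}(1-\eta)^i\sqrt{\frac{\log2n}{n(1-\eta)^i}}\Big)\lesssim\sqrt{\frac{\log2n}n}.$$
This completes the proof.
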